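# One Induction for Extended Magic: A Short Proof that Demand-Driven Evaluation of Stratified Datalog Matches Tabling

Claude

*Autonomous unpublished manuscript*

## Abstract

A query to Datalog rules with stratified negation can be answered top-down with tabling, or bottom-up after the rules are made demand-driven. Tekle and Liu extended demand transformation and bottom-up evaluation to such rules. Their main theorem says that, for non-floundering queries, their method infers the same facts as top-down evaluation without early completion. Their proof sketch builds on the corresponding theorem without negation and on the semantics of stratified rules.

This paper gives a short, complete proof that needs neither. The two evaluations are schedules of the same steps, and one induction, on the combined length of two schedules, shows that their answers agree. As in demand transformation, a subquery is identified by its predicate and bound arguments. The theorem is false if tabling also exploits repeated free variables.

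## 1 Introduction

Datalog queries are commonly answered by top-down evaluation with tabling [4, 10], or by bottom-up evaluation after the magic set transformation [1] or *demand transformation* (DT) [11]. With stratified negation, these transformations can produce non-stratified rules. Tekle and Liu [12] solve this problem with an extended DT and an extended bottom-up evaluation. Their Theorem 1 states that the result matches top-down evaluation, fact for fact.

Their argument has three parts. It takes the case without negation from [11], gives two lemmas showing that negated hypotheses receive their correct truth values, and sketches why demands then correspond to subqueries. These claims depend on one another: a negation is decided correctly only if enough facts have been inferred, which requires enough demands, which in turn depend on other negations. The argument also relies on the correctness of top-down evaluation.

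This paper proves the theorem by comparing the two evaluations directly. The key lemma says that a table completed in one evaluation already contains every matching fact that any other evaluation can infer. Its proof has two cases. For a positive fact, we follow its rule from left to right. For a negative fact, we exchange the two evaluations.

The proof uses no model semantics, no induction on strata, and no earlier theorem about DT or tabling. It covers all stratified rules and non-floundering queries, for tabling without early completion and with subqueries identified by their bound arguments.

## 2 Datalog with stratified negation

We fix a finite set of rules, a finite set of given facts, and a query. A rule has the form h ← h₁, …, hₙ. Arguments are constants or variables, hypotheses may be negated, and every variable of the conclusion occurs in a hypothesis. Given facts have *extensional* predicates, which occur in no conclusion. Ground instances range over a nonempty finite set of constants that includes those of the input.

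**Strata.** Each predicate has an integer *stratum*. In every rule, the stratum of the conclusion is at least that of each positive hypothesis and greater than that of each negated one.

Following [12], we write `not p(args)` as `n.p(args)`, with a new *complement* predicate `n.p`. The complement of a fact a is written n.a and is also called a fact. We give `n.p` the stratum of `p` plus one. Then no hypothesis of a given rule has a higher stratum than its conclusion.

**Subqueries.** A *subquery* consists of a predicate p, a *pattern* s marking each argument as bound or free, and constants for the bound arguments. We identify it with the demand fact `d_p_s(constants)` of DT. A fact *matches* a subquery if it has that predicate and those constants at the bound positions.

We write a? for the fully bound subquery matched by the fact a. A subquery *flounders* if it has a complement predicate and a free argument.

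An *instance for* a subquery d is a ground instance h ← h₁, …, hₙ of a given rule such that h matches d. Together with d, it determines subqueries d₁, …, dₙ, where hᵢ matches dᵢ. An argument of dᵢ is bound exactly when, in the rule, it is a constant, or is a variable that occurs in an earlier hypothesis or in an argument of the conclusion bound by d.

***Example.*** Our running example has the facts `e(1)` and `s(2)`, the query `r(1)?`, and the rules

```
r(x) ← e(x), not q(x).
q(x) ← e(x), not s(x).
```

Predicates `e` and `s` have stratum 0, `q` and `n.s` have stratum 1, and `r` and `n.q` have stratum 2. The only instance for the query is `r(1) ← e(1), n.q(1)`, with subqueries `e(1)?` and `n.q(1)?`. ■

## 3 Demand-driven evaluation

This section recalls the two methods compared in [12].

**Top-down evaluation with tabling.** TOP-DOWN keeps one table of answers for each subquery it asks, beginning with the query. Extensional subqueries are answered by the given facts. For any other subquery, it tries all matching rules and processes their hypotheses from left to right.

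- At a positive hypothesis, it asks the subquery given by the current bindings and continues with each answer in that subquery's table.
- At `not a`, it asks a? and continues only once a? is *completely evaluated* with no answer. This means that a? and the subqueries it depends on have no work left, and none of them is waiting at a negated hypothesis [4].
- At the end of a rule, it adds the conclusion to the table.

There is no early completion: every subquery asked is evaluated fully. As in [12], the query is assumed *non-floundering*, that is, every negated hypothesis reached has all its arguments bound.

**Repeated variables.** A demand fact cannot record that two free arguments are equal. The correspondence between subqueries and demand facts in [12] therefore requires that TOP-DOWN ask `p(x,x)?` as `p(x,y)?` and test the equality on the answers. We adopt this convention. It restricts no rules, and it is ordinary variant tabling whenever no subquery repeats a free variable.

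Without the convention the theorem is false. Take the rule `p(x,y) ← e(x,y)`, the fact `e(1,2)`, and the query `p(x,x)?`. Bottom-up evaluation after DT infers `p(1,2)`, whereas unifying the query with the conclusion yields no fact.

**Extended demand transformation.** Extended DT adds a rule `n.p(args) ← not p(args)`, with distinct variables as arguments, for each complement predicate. It computes a set of patterns that includes all those met by TOP-DOWN. For each such pattern and each rule for its predicate, it inserts the demand for the conclusion as the first hypothesis. It also adds rules that infer the demand for each hypothesis from everything to its left. The query becomes a demand fact.

Thus every resulting rule begins with a demand. Apart from those that begin with a floundering subquery, the ground instances of the resulting rules are as follows.

> For each subquery d with a computed pattern, and each instance h ← h₁, …, hₙ for d:
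>
> (1) dᵢ ← d, h₁, …, hᵢ₋₁, for 1 ≤ i ≤ n
>
> (2) h ← d, h₁, …, hₙ
>
> For each subquery n.a? with a computed pattern:
>
> (3) a? ← n.a?
>
> (4) n.a ← n.a?, not a

For uniformity we have included demands for extensional predicates. DT omits them, and they have no effect because no rule uses them.

**Extended bottom-up evaluation.** A fact is *known* if it is given or has been inferred. Extended BOTTOM-UP alternates two phases.

> **Phase 1.** Fire the rules that contain no `not`, in any order, until they yield nothing new.
>
> **Phase 2.** Among the inferred demands n.a? for which neither a nor n.a is known, choose one of lowest stratum and infer n.a. If there is none, stop.

The implementation in [12] splits long rules using intermediate predicates. This only determines how Phase 1 finds its firings.

## 4 Matching extended bottom-up and top-down evaluation

We describe both methods in common terms, and then show that the order of work does not affect the result.

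### 4.1 Runs

A *run* is a finite sequence of enabled steps, defined below. At the start only the query is *asked*, and the *table* of every subquery, asked or not, holds the given facts that match it.

A *step for* an asked subquery d fires a ground rule of one of the forms (1)–(4) that begins with d. Steps (1) and (3) ask their conclusion. Steps (2) and (4) infer their conclusion and add it to the table of d, and possibly to the tables of other subqueries it matches. So a table only ever holds known facts that match its subquery. Steps may repeat earlier work.

> A step (1) or (2) is *enabled* if each of its hypotheses hⱼ is in the table of dⱼ.
>
> A step (3) is always enabled.
>
> A step (4) is enabled if a? has an empty table and belongs to a complete set.

An asked subquery n.a? is *pending* if the tables of a? and n.a? are both empty. A set S of asked subqueries is *complete* if

- every enabled step (1)–(3) for a member d of S asks a member of S or infers a fact already in the table of d, and
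- no member of S flounders or is pending.

A run is *finished* if, at its end, the set of all asked subqueries is complete.

These definitions restate TOP-DOWN. Its answers are ground, so after passing h₁, …, hᵢ₋₁ in a rule tried for d, it asks exactly dᵢ. Variables that are still unbound can be instantiated arbitrarily. Reaching `not a` is recorded as asking n.a?, and passing it as inferring n.a. Being completely evaluated means belonging to a complete set. Thus TOP-DOWN performs a run in which a fact inferred for d enters only the table of d, and it continues while some step adds something new.

### 4.2 Comparing two runs

The following lemma is the core of the proof.

**Lemma 1.** *Let X and Y be runs, and let S be complete at the end of X. If a fact h known in Y matches a subquery d in S, then h is in X's table of d.*

***Proof.*** We use induction on the total number of steps in X and Y. If h is given, it is in the table from the start. Otherwise, let Y′ be the part of Y before a step that infers h. The induction hypothesis applies to both pairs (X, Y′) and (Y′, X).

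(Case 1) The step has form (2). It uses an instance h ← h₁, …, hₙ whose hypotheses are known in Y′. Since h matches d, this is also an instance for d. Let d₁, …, dₙ be its subqueries with respect to d.

Take i = 1, …, n in turn, and suppose that hⱼ is in X's table of dⱼ for all j < i. Then the step (1) for d that asks dᵢ is enabled in X, so dᵢ is in S. By the induction hypothesis for (X, Y′), hᵢ is in X's table of dᵢ. After i = n, the step (2) for d that infers h is enabled in X. Since S is complete, h is in X's table of d.

(Case 2) The step has form (4), with h = n.a. Since d does not flounder, d is n.a?. At the end of Y′, the subquery a? belongs to a complete set and has an empty table. By the induction hypothesis for (Y′, X), the fact a is therefore not known in X, so X's table of a? is empty. But d is not pending in X, so its table contains n.a. □

**Lemma 2.** *A finished run X asks every subquery, and infers every fact, that any run Y does.*

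***Proof.*** We go through the steps of Y in order, applying Lemma 1 with S the set of all subqueries asked in X. Both runs ask the query. So at each step of Y, say for d, we may assume that d is in S.

If the step infers h, then h is in X's table of d by Lemma 1. Since h is not extensional, X inferred it.

If the step has form (3), it is enabled in X, so the subquery it asks is in S.

If the step has form (1) and asks dᵢ, then h₁, …, hᵢ₋₁ are known in Y. For j = 1, …, i−1 in turn, completeness puts dⱼ in S, and Lemma 1 puts hⱼ in X's table of dⱼ. Completeness then puts dᵢ in S. □

### 4.3 Both evaluations are finished runs

Call a run *saturated* if every step (1)–(3) enabled at its end, say for d, asks a subquery already asked or infers a fact already in the table of d. The next lemma is the only use of stratification.

**Lemma 3.** *Consider a saturated run in which no asked subquery flounders. If no subquery is pending, the run is finished. Otherwise, step (4) is enabled for each pending subquery of lowest stratum.*

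***Proof.*** The first claim holds by definition. For the second, let n.a? be pending and of lowest stratum, and let S be the set of asked subqueries of strictly lower stratum. No member of S flounders or is pending. The run is saturated, and a step for d never asks a subquery of higher stratum than d. Hence S is complete. It contains a?, which has been asked by saturation and whose table is empty. □

**Theorem 1 (Extended BOTTOM-UP after extended DT matches TOP-DOWN [12]).** *Take any stratified rules, given facts, and non-floundering query, with subqueries identified by their predicates and bound arguments. Then extended BOTTOM-UP after extended DT and TOP-DOWN both terminate, and they infer the same facts. Moreover, the demand facts of the former are exactly the subqueries asked by the latter.*

***Proof.*** Both terminate because there are finitely many subqueries and facts. TOP-DOWN never flounders and stops only when no step adds anything new, so its run is finished by Lemma 3.

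For extended BOTTOM-UP, regard its demand facts as the asked subqueries, and let each table hold all known facts that match. We check, firing by firing, that it performs a run. Suppose it has done so up to some point. By Lemma 2, each subquery it has asked is also asked by TOP-DOWN. So none of them flounders, and extended DT has generated the rules for all of them.

A hypothesis hⱼ is known exactly when it is in the table of dⱼ. Hence the firings available to Phase 1 are exactly the enabled steps (1)–(3), and Phase 1 ends with a saturated run. The candidates in Phase 2 are exactly the pending subqueries. By Lemma 3, Phase 2 either takes an enabled step (4) or stops with a finished run.

Both evaluations are therefore finished runs, and Lemma 2 gives both inclusions. □

Phase 2 may also infer several complement facts of the lowest stratum at once. They enter no table of a lower stratum, so the set S in Lemma 3 stays complete.

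***Example.*** In the running example, Phase 1 first ends with `n.q(1)?` and `n.s(1)?` pending. The set {`e(1)?`, `s(1)?`} is complete, and Phase 2 infers `n.s(1)`. Phase 1 then infers `q(1)`, and the run is finished without `r(1)`. Inferring `n.q(1)` first would not have been an enabled step, because a complete set containing `q(1)?` would have to contain the pending `n.s(1)?`. ■

## 5 Complexity guarantees

Tekle and Liu also show that Phase 2 adds no asymptotic cost [12, Theorem 2]. Their argument is already short and does not depend on Theorem 1. We record it with the data structure made explicit.

For fixed rules, the method of Liu and Stoller [7] processes facts one at a time from a worklist. It has constant-time access to stored facts, and spends constant time per given fact and per firing of the split rules.

To support Phase 2, keep a doubly linked list of pending subqueries for each stratum. Insert n.a? when it is first asked, unless a is known, and remove it when a or n.a is inferred. Phase 2 takes the head of the lowest nonempty list and puts its complement fact on the worklist, and Phase 1 resumes from there. This adds constant time per inferred fact, so the total time remains linear in the number of given facts and firings.

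## 6 Related work and conclusion

Theorem 1, extended DT, and extended BOTTOM-UP are due to Tekle and Liu [12], building on their work without negation [11]. The contribution here is the proof. Since the rules need not contain negation, it also proves the correspondence of facts that [12] takes from [11].

The view of rewriting and tabling as one procedure goes back to Bry [3] and to Seki [9], who established a correspondence for Horn programs. Our complete sets are the completely evaluated sets of subgoals of Chen and Warren [4], stated for Datalog.

Drabent [5] gives a short correctness proof for the magic transformation without negation. He shows that answers are preserved and that the transformed program covers all top-down calls and successes. The left-to-right argument in Case 1 of Lemma 1 appears in his Appendix B and in earlier proofs that he surveys.

For rules with negation, Kemp, Srivastava, and Stuckey [6] analyze magic sets through the well-founded semantics, and Ross [8] extends them to modularly stratified rules. Behrend [2] evaluates magic-transformed stratified rules by ordering their firings, which is close in spirit to Phase 2. These works establish correctness with respect to a model semantics.

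Induction on the combined size of two derivations is a standard device in proof theory. We have not seen it applied to this correspondence as in Case 2 of Lemma 1, where the two evaluations exchange roles. A proof through the semantics needs soundness and completeness for each of the two evaluations, and Lemma 1 replaces all four statements. What remains is to observe that choosing the lowest stratum is a way of finding a complete set.
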